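# Almost-Sure Liveness of Probabilistic Multiparty Session Types Is Undecidable with One-Way Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic multiparty session types give computable lower bounds on the probability that a synchronous session is deadlock-free and live under a fair adversarial scheduler. We study these bounds when messages are buffered.

Our main result concerns *streams*, which consist of a producer that never receives, a consumer, and passive listeners. Deciding whether a stream is almost-surely live at every finite buffer capacity is $\Pi^0_1$-complete, and almost-sure liveness with unbounded buffers is undecidable. Both results hold for a fixed producer, for streams whose synchronous semantics is almost-surely live, and under the promise that every liveness probability is 0 or 1. The proof uses random challenges to force the scheduler to act as a reliable channel from the consumer back to the producer.

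For streams and finite capacities, the result is tight. The problem becomes decidable as soon as either end lacks probabilistic choice or lacks nondeterministic choice.

For well-typed sessions, the synchronous bounds remain sound at every capacity if each input names a single sender. When inputs may have several senders, undecidability holds for finite-state sessions themselves.

## 1 Introduction

**Probabilistic session types.** Multiparty session types [2, 3] describe the messages that each participant of a protocol may send and receive. Junge et al. [1] equip them with probabilistic choice, for coin flips, and nondeterministic choice, for control flow that depends on data. A collection of such types, called a typing context, denotes a finite Markov decision process (MDP). Model checking this MDP bounds from below the probability that a typed session is deadlock-free or live. The bounds hold against every fair scheduler, including one that sees each coin as soon as it is tossed. Communication in [1] is synchronous, and asynchronous sessions are left for future work.

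**Asynchronous communication.** Implementations usually place FIFO buffers between participants. The protocol designer rarely knows their capacity, so a guarantee should hold for all capacities.

Without probabilities, the difficulty is well understood. Two finite-state machines with a queue in each direction can circulate a Turing tape [4]. Reachability becomes decidable when the channels form an undirected forest [5]. For session types, a check at one small capacity often certifies all larger ones [6]. One would expect the probabilistic theory to inherit these results, at least for a producer sending to a consumer. We show that it does not.

### Overview

**Step (1): Buffers inform the scheduler.** A sender that runs ahead tosses its coins earlier. The scheduler can use the outcomes when it resolves the choices of other participants. One buffer slot can therefore lower the probability of liveness from 1 to 0 (Example 2.4). This effect alone is a form of lookahead, and for streams it leads to a decidable problem.

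**Step (2): Forcing the scheduler to carry messages.** To simulate a queue machine, a one-way buffer needs a return path. We make the scheduler supply it. The consumer runs the finite control of the machine, and the producer guesses each letter that the machine writes.

After each move, a coin may stop the party that moved with a *challenge*. The other party should then stop with a matching *answer*. The consumer compares the two when the producer's last message arrives, and serves a waiting listener if they do not match. To starve that listener, the scheduler must alternate the two parties strictly and make every guess correctly.

**Step (3): Locating the boundary.** The construction uses both kinds of choice at both ends of the buffer. We show that removing any one of these four features restores decidability for finite capacities. We then turn from types to the sessions they describe.

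**Contributions and Outline.**

- **§2** defines the buffered semantics.
- **§3** encodes queue machines as streams and determines the liveness probability of the encoding at every capacity (Theorem 3.4). Undecidability follows, as does the absence of a computable sufficient capacity (Corollary 3.5).
- **§4** decides almost-sure liveness at all finite capacities for streams lacking one of the four features (Theorem 4.1). It also shows that the numerical bounds cannot be approximated, even for a memoryless random producer (Proposition 4.2).
- **§5** proves that the bounds of [1] hold at every capacity for sessions with single-sender inputs (Theorem 5.1). It extends undecidability to sessions with multi-sender inputs (Theorem 5.2).
- **§6** discusses related work. Full proofs are in the appendices.

## 2 Buffered Semantics of Probabilistic Types and Sessions

### 2.1 Types and Sessions

**Types.** We use the types of [1]. Payload sorts are omitted, since every message in our constructions can carry the same constant.

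$$T ::= \mathsf{end}\ \mid\ \Sigma_{i\in I}\oplus_{j\in J_i}\theta_{ij}:\mathsf q_j!\ell_j.T_{ij}\ \mid\ \&_{i\in I}\,\mathsf q_i?\ell_i.T_i\ \mid\ \mu t.T\ \mid\ t$$

In each distribution $\oplus$, the probabilities are positive and sum to 1. The participant–label pairs within a distribution, or within a branching $\&$, are distinct. Recursion is guarded. We omit singleton choices and present recursive types by finite systems of equations. A *context* $\Delta$ assigns types to finitely many participants.

A participant takes four kinds of step:

- a *decision* selects a summand of a sum $\Sigma$ with at least two summands;
- a *toss* samples a distribution with at least two branches, and commits the participant to the resulting output;
- an *output* sends the committed label;
- an *input* receives a label offered by a branching.

**Sessions.** A session $M$ assigns processes to participants. Processes are built from $\mathbf 0$, outputs, branchings, conditionals, coin flips and guarded recursion. Flips are tosses. Conditionals are deterministic internal steps, so processes make no decisions.

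We write $\vdash M:\Delta$ for the typing judgement of [1]. It requires $\Delta$ to be *safe*, meaning that no label mismatch is synchronously reachable. A flip between two outputs with different labels is typed by the corresponding distribution.

A context or session is *directed* if each of its branchings names a single sender.

### 2.2 Capacities and Probabilistic Properties

**Definition 2.1 (Capacity).** Let $k\in\mathbb N\cup\{\infty\}$. At capacity $0$, an output and a matching input occur together, as in [1]. At capacity $k\ge1$, each ordered pair of participants has an initially empty FIFO queue holding at most $k$ messages. An output appends a message if there is room. An input removes the head of a queue if the branching offers its sender and label.

A *scheduler* maps each finite history to an enabled step. It resolves decisions, but not tosses. Paths are maximal unless called finite prefixes or histories.

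A path is *fair* if every participant with an enabled internal step eventually takes one, and every communication that is enabled infinitely often is performed infinitely often. Fairness does not restrict which summand a decision selects. A scheduler is fair if its paths are almost surely fair. In a directed system, an enabled step stays enabled until its participant moves. Fairness then says only that no participant remains enabled forever without moving.

A path is *live* if every participant that reaches an output or input eventually performs it, and every queued message is eventually received. A *deadlock* is a configuration with no enabled step in which some participant has not terminated or some queue is nonempty.

**Definition 2.2 (Bounds).** For a context or session $C$ at capacity $k$, let

$$L_k(C)=\inf_{\phi\text{ fair}}\Pr\nolimits^\phi(\text{live}),\qquad D_k(C)=\inf_{\phi\text{ fair}}\Pr\nolimits^\phi(\text{no deadlock}).$$

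We call $C$ *robustly live* if $L_k(C)=1$ for every finite $k\ge0$.

The values $L_0$ and $D_0$ are the minimum probabilities of [1]. The main theorems of [1, §4.4] state that

$$\vdash M:\Delta\quad\text{implies}\quad L_0(\Delta)\le L_0(M)\ \text{ and }\ D_0(\Delta)\le D_0(M).\tag{1}$$

**Definition 2.3 (Stream).** A *stream* is a context without $\mathsf{end}$, consisting of a producer $\mathsf p$, a consumer $\mathsf q$ and some listeners, such that:

1. $\mathsf p$ has no inputs and sends only to $\mathsf q$;
2. $\mathsf q$ receives only from $\mathsf p$, offers every label of $\mathsf p$ at each branching, and sends only to listeners;
3. each listener has type $\mu t.\&_{\ell\in\Lambda}\mathsf q?\ell.t$, where $\Lambda$ contains every label sent to it.

Streams are directed and safe. They never deadlock: if $\mathsf q$ is blocked at an output, the listener can move, and if it is blocked at an input, $\mathsf p$ can move.

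**Example 2.4 (One slot suffices to lose liveness).** Take listeners $\mathsf r,\mathsf s$ and

$$\begin{aligned}
\mathsf p&:\ \mu t.\oplus\{\tfrac12:\mathsf q!0.t,\ \tfrac12:\mathsf q!1.t\},\\
\mathsf q&:\ \mu t.\Sigma_{g\in\{0,1\}}\,\mathsf r!g.\ \&_{a\in\{0,1\}}\mathsf p?a.\ \&\{\mathsf p?g.t,\ \ \mathsf p?(1-g).\mathsf s!\mathit{caught}.t\}.
\end{aligned}$$

The consumer guesses the second of the next two bits, and serves $\mathsf s$ when it is wrong. At capacity 0, that bit is tossed after the guess, so $L_0=1$. At capacity 1, the scheduler can queue the first bit and toss the second before guessing, so $L_1=0$.

**End components.** An end component of a finite MDP is a strongly connected set of state–action pairs that is closed under all outcomes of its actions. We use two standard facts [7, Lemma 10.119 and Theorem 10.120]:

- Under any scheduler, the pairs visited infinitely often on an infinite path almost surely form an end component.
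- Every end component admits a scheduler that stays inside it and almost surely visits all its pairs infinitely often.

At finite capacity, fairness and liveness of an infinite path depend only on the pairs visited infinitely often. Thus $L_k(\Delta)<1$ exactly when a deadlock, or an end component that is fair but not live, is reachable. In particular, $L_k(\Delta)=1$ is decidable for each given finite $k$.

## 3 Undecidability for Streams

### 3.1 Queue Machines

**Definition 3.1 (Queue machine).** A queue machine $\mathcal A$ has a queue of bits and finitely many states, each of which is *writing*, *reading* or *halting*.

- In a writing state $z$ with $\delta(z)=(z',x)$, it appends $x$ and enters $z'$.
- In a reading state $z$, it removes the head $a$ of the queue. If $\delta(z,a)=(z',x)$, it then appends $x$ and enters $z'$.
- In a halting state, it stops.

It starts with an empty queue in a writing state $z_0$. Its *space* $\mathrm{sp}(\mathcal A)\le\infty$ is the supremum of the queue lengths in its run.

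Every step appends one bit, so the queue is nonempty after the first step. We write $x_i$ for the bit appended at step $i$.

These machines simulate Turing machines in the usual way. A block encoding of the tape rotates through the queue, a window of cells is held in the finite control, and writing steps add blank cells.

### 3.2 Encoding

The stream $\Delta_{\mathcal A}$ has two listeners. Listener $\mathsf r$ accepts $\mathit{go}$ and $\mathit{stop}$. It is present only because every choice in a type must send a message. Listener $\mathsf s$ accepts $\mathit{caught}$.

**The producer.** Besides the bits $0$ and $1$, the producer sends six labels called *reports*: $\mathit{ans}_b$ and $\mathit{chal}_{b,y}$, for $b,y\in\{0,1\}$. Its type is $P_1$, independently of $\mathcal A$:

$$\begin{aligned}
P_b&=\Sigma\{\ \mathsf q!\mathit{ans}_b.P_1,\quad P_b^0,\quad P_b^1\ \},\\
P_b^y&=\oplus\{\ \tfrac12:\mathsf q!\mathit{chal}_{b,y}.P_1,\quad\tfrac12:\mathsf q!y.P_{1-b}\ \}.
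\end{aligned}$$

Each visit to $P_b$ begins a *round*, whose parity is $b$. The decision either *answers*, or *proceeds* by proposing a bit $y$. The toss then either *challenges*, or *continues* by sending $y$. After a report, the producer restarts at round 1.

**The consumer.** Its type is $Q_\ast=Q_{1,z_0,0}$. Below, $e$ is a report or $\bot$, the variable $a$ ranges over bits, and $\rho$ ranges over reports.

$$\begin{aligned}
Q_{b,z,x}&=\Sigma\{\ \mathsf r!\mathit{stop}.W_{\mathit{chal}_{1-b,x}},\quad\mathsf r!\mathit{go}.R_{b,z}\ \},\\[2pt]
R_{b,z}&=\begin{cases}
C_{b,\delta(z)}&z\text{ writing},\\
\&\{\ \mathsf p?a.C_{b,\delta(z,a)},\quad\mathsf p?\rho.K\ \}&z\text{ reading},\\
W_\bot&z\text{ halting},
\end{cases}\\[2pt]
C_{b,(z,x)}&=\oplus\{\ \tfrac12:\mathsf r!\mathit{stop}.W_{\mathit{ans}_b},\quad\tfrac12:\mathsf r!\mathit{go}.Q_{1-b,z,x}\ \},\\
W_e&=\&\{\ \mathsf p?a.W_e,\quad\mathsf p?\rho.Q_\ast\ (\rho=e),\quad\mathsf p?\rho.K\ (\rho\ne e)\ \},\\
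K&=\mathsf s!\mathit{caught}.Q_\ast .
\end{aligned}$$

A round of the consumer begins at $Q_{b,z,x}$. Here $z$ is the machine state, and the consumer *holds* the bit $x$ computed in the previous round.

The first summand *answers*. The second *proceeds*: it simulates one machine step, and then tosses a coin to *challenge* or *continue*. After an answer or a challenge, the consumer discards bits until a report arrives. It compares this report with the expected report $e$.

**Trials.** Reports divide an execution into *trials*. The producer's part of trial $n$ ends when it sends its $n$-th report. The consumer's part ends when it receives that report. Since the queue is FIFO, the consumer receives in trial $n$ exactly the messages sent in trial $n$. The producer may be many trials ahead.

A trial is *passed* if the consumer receives the expected report in a state $W_e$. Any other completed trial is *caught*, and sends a message to $\mathsf s$.

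### 3.3 Correctness

Say that $\mathcal A$ *fits* capacity $k$ if it never halts and $\mathrm{sp}(\mathcal A)\le k+1$. The extra bit is the one to which the producer has committed but which it has not yet sent. Fitting capacity $\infty$ simply means never halting.

**Lemma 3.2 (Simulation).** *(Proof in Appendix A.)* If $\mathcal A$ fits $k$, then some fair scheduler at capacity $k$ has no caught trial.

**Lemma 3.3 (Forcing).** *(Proof in Appendix A.)* If $\mathcal A$ does not fit $k$, there is an $\eta>0$ with the following property. For every scheduler at capacity $k$, every $n$, and every history containing no decision or toss of trial $n$, the conditional probability that trial $n$ is passed is at most $1-\eta$.

The second lemma is the central step. Neither party can observe how their moves are interleaved. Nevertheless, every departure from strict alternation, and every wrong proposal, is exposed by a suitable outcome of at most two tosses.

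**Theorem 3.4 (Liveness of the encoding).** *(Proof in Appendix A.)* For every queue machine $\mathcal A$ and every $k\le\infty$,

$$L_k(\Delta_{\mathcal A})=\begin{cases}0&\text{if }\mathcal A\text{ fits }k,\\1&\text{otherwise.}\end{cases}$$

**Corollary 3.5 (Undecidability).** Robust liveness of streams is $\Pi^0_1$-complete, and it is undecidable whether a stream has $L_\infty=1$. Hardness holds for streams with the fixed producer $P_1$, two listeners, $L_0=1$, and $L_k\in\{0,1\}$ for all $k$. Moreover:

1. no computable function of a stream bounds the least finite capacity at which almost-sure liveness fails, when there is one;
2. some robustly live stream has $L_\infty=0$.

*Proof.* Membership in $\Pi^0_1$ holds because $L_k=1$ is decidable for each finite $k$.

Given a Turing machine, let $\mathcal A$ simulate it, adding one blank cell per simulated step. If the simulation ends, let $\mathcal A$ rotate its queue forever. We can arrange that $\mathrm{sp}(\mathcal A)\ge2$, so that $L_0(\Delta_{\mathcal A})=1$. The machine $\mathcal A$ never halts, and its space is finite exactly when the Turing machine halts. By Theorem 3.4, $\Delta_{\mathcal A}$ is robustly live exactly when the Turing machine does not halt. In that case it also witnesses (2). A bound as in (1) would decide robust liveness.

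For $L_\infty$, let $\mathcal A$ instead halt when the simulation ends. Then $L_\infty(\Delta_{\mathcal A})=1$ exactly when the Turing machine halts. ∎

Robustly live streams are therefore not recursively enumerable. No type system or proof system with finite, effectively checkable derivations is both sound and complete for them.

## 4 The Decidability Boundary for Streams

### 4.1 Almost-Sure Liveness

The encoding uses decisions and tosses in both the producer and the consumer. All four features are necessary.

**Theorem 4.1 (Decidable streams).** *(Proof in Appendix B.)*

1. A stream in which $\mathsf p$ has no tosses, or $\mathsf q$ has no decisions, is robustly live if and only if $L_0=1$.
2. For streams in which $\mathsf p$ has no decisions, or $\mathsf q$ has no tosses, robust liveness is decidable in doubly exponential time.

The scheduler has two competing interests. Running the producer early reveals its tosses before the consumer's decisions. Running it late reveals the consumer's tosses before the producer's decisions.

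In case (1), only the second interest remains, so buffers do not help the scheduler. In case (2), only the first remains, so the scheduler loses nothing by keeping the producer a whole block of messages ahead. Blocks then have finitely many relevant behaviours. Theorem 3.4 uses both interests at once to fix the distance between the two parties exactly.

### 4.2 Approximating the Bounds

Theorem 4.1 concerns probability 1. Other values are harder, even with the producer

$$U=\mu t.\oplus\{\tfrac13:\mathsf q!0.t,\ \ \tfrac13:\mathsf q!1.t,\ \ \tfrac13:\mathsf q!\#.t\}.$$

**Proposition 4.2 (Inapproximability).** *(Proof in Appendix B.)* Fix a rational $0<\varepsilon<\frac12$. Among streams with producer $U$ and $L_0\ge1-\varepsilon$, no algorithm distinguishes the following two cases:

- $L_k\ge1-\varepsilon$ for all $k\le\infty$;
- $L_k<\varepsilon$ for all sufficiently large $k$, including $\infty$.

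If the consumer is allowed to terminate, the same holds for $D_k$ with $k$ ranging over finite capacities.

## 5 Transferring Bounds to Buffered Sessions

A decision in a type abstracts a conditional in a process. Unlike the scheduler, a conditional cannot inspect a coin whose outcome has not reached it. For directed sessions, this restriction preserves the synchronous bounds.

**Theorem 5.1 (Transfer).** *(Proof in Appendix C.)* If $M$ is directed and $\vdash M:\Delta$, then for every $k\le\infty$,

$$L_0(\Delta)\le L_k(M)\qquad\text{and}\qquad D_0(\Delta)\le D_k(M).$$

The theorem allows any topology and unbounded data. It shows that the bounds computed in [1] apply unchanged to buffered directed sessions. They can be much better than the bounds of the buffered types. If $\mathcal A$ has space at least 2 and fits $k$, then $L_k(\Delta_{\mathcal A})=0$, but every directed session typed by $\Delta_{\mathcal A}$ has $L_k=1$.

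The calculus of [1] also permits a branching with several senders. The scheduler resolves the resulting race with full knowledge of earlier tosses. Races can therefore implement decisions.

**Theorem 5.2 (Sessions with races).** *(Proof in Appendix C.)* From a queue machine $\mathcal A$, one can compute a session $M_{\mathcal A}$ and a context $\Delta'_{\mathcal A}$ such that $\vdash M_{\mathcal A}:\Delta'_{\mathcal A}$ and, for every $k\le\infty$,

$$L_k(M_{\mathcal A})=L_k(\Delta'_{\mathcal A})=L_k(\Delta_{\mathcal A}).$$

The session has nine participants, no conditionals and only constant payloads. Its channels form an undirected tree.

Both undecidability results of Corollary 3.5 thus hold for sessions with finite-state processes. They hold even when the synchronous analysis of [1] certifies the session as almost-surely live.

## 6 Related Work and Conclusion

**Probabilistic session types.** Our syntax, scheduler model and synchronous bounds are those of Junge et al. [1]. Raimalani [8] also develops a synchronous bottom-up system. Theorem 5.1 combines the bounds of [1] with Kahn's determinacy argument [9], applied after fixing all coins. Related ideas appear in slack elasticity [10] and in the confusion-free probabilistic processes of Varacca and Yoshida [11].

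**Communicating automata.** Queue machines underlie many undecidability results, including that of asynchronous session subtyping [12]. Almost-sure properties can also be undecidable for nondeterministic systems with probabilistic message loss [13], where one finite control both writes and reads the channels.

The closest nonprobabilistic result is due to Cécé and Finkel [14]. They show that two-machine half-duplex systems have decidable reachability but undecidable temporal-logic model checking. A temporal formula can inspect the interleaving of the machines. In our encoding, success depends only on the consumer's own sequence of steps, so the interleaving has to be enforced by the coins. Without coins, the problem for streams is decidable by Theorem 4.1.

**Games and adversaries.** The challenge mechanism was suggested by Joyal's game interpretation [15] of Whitman's solution to the word problem for free lattices [16], in which a mediator interleaves two independent games. Punishing a departure from an intended simulation is also the principle of defender's forcing [17]. The block construction for Theorem 4.1(2) adapts a technique from delay games [18, 19]. Proposition 4.2 is a reduction from the gap theorem for probabilistic automata [20, 21].

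Golab et al. [22] showed that a correct implementation can strengthen the adversary of a randomised program. Geffner and Halpern [23] describe how malicious players can communicate with a cooperating scheduler. Here, finite-state participants compel a hostile scheduler to transmit information faithfully.

**Conclusion.** Probabilistic and nondeterministic choice together make a one-way buffer sufficient for undecidability. For streams, we have determined exactly which combinations of the two choices make robust liveness decidable. For sessions, single-sender inputs guarantee that the synchronous bounds survive buffering, while races can destroy them. Our negative results use the fully informed scheduler of [1]. We leave open a classification for longer pipelines, and the analogue of Theorem 4.1 for unbounded buffers.

## A Appendix for Section 3

### A.1 Moves of a Trial

Fix a trial. Call the consumer's $i$-th round *move* $2i-1$, and the producer's $i$-th round *move* $2i$. Write $d_m$ for the decision of move $m$ and $t_m$ for its toss.

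A party makes no further moves in the trial after it answers or challenges. The consumer may also abandon a move between its decision and its toss, by receiving a report or by finding the machine halted. The trial then cannot be passed.

Comparing the indices of the reports with those of the states $W_e$ gives the following criterion.

> **(∗)** A completed trial is passed exactly when one party challenges at a move $m$, the other answers at a move $m'\equiv m+1\pmod 4$, and, if the challenger is $\mathsf p$, its proposed bit equals the bit that $\mathsf q$ holds when answering.

List the decisions and tosses of the trial in the order in which they occur. Call this list *honest* if it is a prefix of

$$d_1\,t_1\,d_2\,t_2\,d_3\,t_3\cdots$$

in which every decision proceeds, every toss continues, and each $d_{2i}$ proposes $x_i$.

While the list is honest, the consumer simulates $\mathcal A$ correctly. Indeed, step $i$ of $\mathcal A$ reads, if anything, the first unread bit among $x_1,\dots,x_{i-1}$. These bits are the producer's first messages of the trial. By induction, the consumer holds $x_i$ after round $i$.

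Let $\lambda_i$ be the length of the machine's queue after step $i$. When an honest $d_{2i}$ occurs, the producer has sent exactly $x_1,\dots,x_{i-1}$ in this trial. The consumer has performed the reads of steps $1,\dots,i$, and no later ones because $d_{2i+1}$ has not occurred. Hence

$$\text{at an honest }d_{2i}\text{, exactly }\lambda_i-1\text{ messages of the trial are queued.}\tag{2}$$

### A.2 Proof of Lemma 3.2

The scheduler runs one trial at a time, and lets listeners receive immediately. It takes the decisions and tosses in the honest order, proceeding and proposing the correct bits.

It makes $\mathsf p$ send a committed bit when $\mathsf q$ needs that bit or when the next decision of $\mathsf p$ is due, whichever comes first. In the first case, the bit is received at once. In the second, there is room by (2), because $\lambda_i-1\le k$.

When a toss $t_m$ challenges, the scheduler makes the other party answer at move $m+1$. It then delivers the remaining messages, including the report. If $m=2i$, the producer proposed $x_i$ and the consumer holds $x_i$. By (∗), the trial is passed. The next trial starts with empty queues.

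Every toss challenges with probability $\frac12$, so almost surely every trial is completed. Then $\mathsf p,\mathsf q,\mathsf r$ move infinitely often, and $\mathsf s$ is never enabled. The context is directed, so the scheduler is fair. ∎

### A.3 Proof of Lemma 3.3

Let $i_\ast$ be the least $i$ such that $\mathcal A$ is in a halting state after $i-1$ steps, or $\lambda_i>k+1$. It exists because $\mathcal A$ does not fit $k$.

No honest list contains $d_{2i_\ast}$. In the halting case, proceeding at $d_{2i_\ast-1}$ takes the consumer to $W_\bot$, so $t_{2i_\ast-1}$ never occurs. In the other case, (2) would require more than $k$ queued messages.

We now prescribe outcomes for some tosses of trial $n$. While its list is honest, we prescribe *continue*. This concerns at most $2i_\ast-1$ tosses. If the list stays honest forever, nobody challenges, and the trial is not passed.

Otherwise, assuming the prescriptions are met, the first departure from honesty is a decision. Let $m$ be the first move whose toss has not yet occurred. The owner of move $m$ can next take only $d_m$ or $t_m$, and the other party can next take only $d_{m+1}$. So there are four cases. All congruences below are modulo 4.

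1. **$d_m$ answers.** Prescribe that $t_{m+1}$ challenges. By (∗), passing requires a challenge at a move congruent to $m-1$. The other party continued at all its earlier moves and gets no further than move $m+1$. It can therefore challenge only at $m+1\not\equiv m-1$.

2. **$m=2i$ and $d_m$ proposes $y\ne x_i$.** Prescribe that $t_m$ and $t_{m+1}$ challenge. The producer challenges with $y$. The consumer gets no further than move $m+1$, and if it answers there, it holds $x_i\ne y$.

3. **$d_{m+1}$ occurs before $t_m$ and answers.** Prescribe that $t_m$ continues and $t_{m+2}$ challenges. Passing requires a challenge at a move congruent to $m$. The owner of move $m$ can challenge only at $m+2\not\equiv m$.

4. **$d_{m+1}$ occurs before $t_m$ and proceeds.** Prescribe that $t_m$ and $t_{m+1}$ challenge. The owner of move $m+1$ never answers, and can challenge only at $m+1$. Passing then requires an answer at a move congruent to $m+2$. The other party gets no further than move $m$, so it can answer only at $m\not\equiv m+2$.

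In each case (∗) fails, whatever the scheduler does afterwards. A prescription for a toss that never occurs counts as met.

At most $2i_\ast+1$ tosses are prescribed, and each prescription is determined by the history before that toss. Each is met with conditional probability $\frac12$, regardless of any interleaved steps of other trials. Hence all are met with probability at least $\eta=2^{-(2i_\ast+1)}$. ∎

### A.4 Proof of Theorem 3.4

If $\mathcal A$ fits $k$, the scheduler of Lemma 3.2 never serves $\mathsf s$, so $L_k=0$. Suppose that $\mathcal A$ does not fit $k$, and fix a fair scheduler.

*Almost surely, every trial is completed.* On a fair path, $\mathsf q$ moves infinitely often. Its internal steps are enabled, the listeners accept its outputs, and $\mathsf p$ eventually supplies any input it awaits.

Each round of $\mathsf q$ leads to an input with conditional probability at least $\frac12$. So $\mathsf q$ almost surely inputs infinitely often, and $\mathsf p$ plays infinitely many rounds. Each of those rounds yields a report with conditional probability at least $\frac12$. Almost surely, therefore, infinitely many reports are sent and received.

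On such a fair path, $\mathsf p,\mathsf q,\mathsf r$ move infinitely often and every message is received. The path is live exactly when infinitely many trials are caught.

*Almost surely, infinitely many trials are caught.* Let $\mathcal H_t$ be the history up to time $t$. Let $\tau_n$ be the time at which $\mathsf p$ sends its $(n-1)$-th report, with $\tau_1=0$. These stopping times are almost surely finite and tend to infinity. At time $\tau_n$, no decision or toss of trial $n$ has occurred.

Let $F_N$ be the event that some trial $n\ge N$ is not passed. Lemma 3.3 gives

$$\Pr(F_N\mid\mathcal H_{\tau_n})\ge\eta\qquad\text{for all }n\ge N.$$

By Lévy's zero–one law, $\Pr(F_N\mid\mathcal H_t)$ converges almost surely to the indicator of $F_N$. The limit is at least $\eta$, so $\Pr(F_N)=1$. This holds for every $N$. Thus the path is almost surely live, and $L_k=1$. ∎

## B Appendix for Section 4

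### B.1 Reduction to Safety Games

The condition $L_0=1$ is necessary for robust liveness and is checked on a finite MDP. Throughout B.1–B.3, fix a stream that satisfies it.

**The games.** For a listener $\mathsf r$ and $n\ge1$, define a game $H_n(\mathsf r)$ between the scheduler and an opponent who controls the tosses. A position $(P,u,Q)$ consists of a state $P$ of $\mathsf p$, a state $Q$ of $\mathsf q$, and a word $u$ of at most $n$ produced but unconsumed labels. The scheduler chooses between two kinds of move:

- **A round of $\mathsf p$**, available when $|u|<n$. The scheduler picks a summand, the opponent picks a branch, and its label is appended to $u$.
- **A step of $\mathsf q$.** The scheduler resolves a decision and the opponent resolves a toss. An output happens immediately. An input removes the first label of $u$, which must exist.

The scheduler wins if $\mathsf q$ never outputs to $\mathsf r$. Every play is infinite and contains infinitely many steps of $\mathsf q$.

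Suppose $(P,u,Q)$ is reachable in some $H_n$. Delete the last $|u|$ rounds of $\mathsf p$ from the play, and postpone each remaining round until its label is needed. This shows:

> **(†)** There is a position $(P_0,\epsilon,Q)$ reachable in $H_1$ such that $\mathsf p$ can go from $P_0$ to $P$ while producing $u$.

**Traps.** A *trap* is a nonempty set of states of $\mathsf q$ that contains no input state, all successors of its toss and output states, and some successor of each of its decision states.

No state of a trap is reachable at any capacity. Otherwise, postponing the producer's steps makes it reachable at capacity 0. A fair scheduler could then reach the trap with positive probability and keep $\mathsf q$ there. The producer would wait forever, contradicting $L_0=1$.

**Lemma B.1.** Let $k$ be finite.

1. Under every scheduler at capacity $k$, the consumer almost surely inputs infinitely often.
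2. $L_k<1$ if and only if, for some listener $\mathsf r$, the scheduler wins $H_{k+1}(\mathsf r)$ from a reachable position.

*Proof.* (1) The other participants can take only boundedly many consecutive steps without $\mathsf q$. So every end component contains steps of $\mathsf q$. If a reachable end component had no input of $\mathsf q$, the states of $\mathsf q$ occurring in it would form a trap.

(2) Suppose $L_k<1$. By (1), with positive probability some listener $\mathsf r$ is sent only finitely many messages. Hence some reachable end component contains no output to $\mathsf r$. Start in it just after an output of $\mathsf p$, and take a scheduler that stays inside it.

This scheduler induces a winning strategy in $H_{k+1}(\mathsf r)$. Ignore the steps of listeners. Count a round of $\mathsf p$ at its last internal step, or at its output if it has none. In particular, announce a decision of $\mathsf p$ only when the following toss, if any, is scheduled. Whenever a round is counted, all earlier labels have been sent, so at most $k$ of them are unconsumed. The same translation shows that the starting position is reachable.

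Conversely, plays of $H_{k+1}(\mathsf r)$ can be realised at capacity $k$. Let listeners receive immediately. Let $\mathsf p$ send its last produced label when $\mathsf q$ needs it or when another round begins. In the latter case $|u|\le k$, so there is room.

Now let the scheduler follow a finite play to a winning position, switching to round-robin scheduling if a toss leaves that play. It reaches the position with positive probability, and then follows the winning strategy. By (1), both $\mathsf p$ and $\mathsf q$ almost surely move infinitely often, so the scheduler is fair. It starves $\mathsf r$ with positive probability. ∎

### B.2 Proof of Theorem 4.1(1)

Let $\sigma$ win $H_n(\mathsf r)$ from a reachable position $(P,u,Q)$. We construct a winning strategy from a reachable position of $H_1(\mathsf r)$. By Lemma B.1, this contradicts $L_0=1$, so the stream is robustly live. The new strategy keeps an auxiliary play of $\sigma$ in memory.

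**The producer has no tosses.** Start at the position $(P_0,\epsilon,Q)$ of (†), and record the rounds that produce $u$. Advance the auxiliary play according to $\sigma$. Its producer rounds involve no choice by the opponent, so add them to the record without playing them.

Copy each consumer step to the real play, and copy the outcome of each real toss back. Before an input, play the oldest recorded round not yet played. The consumer takes the same steps in both plays, so it never outputs to $\mathsf r$.

**The consumer has no decisions.** Since no trap is reachable, some sequence of toss outcomes lets $\mathsf q$ consume $u$. Record these steps. They lead to a position $(P,\epsilon,Q')$, which is reachable in $H_1$ by (†). Start the real play there.

Move $\mathsf q$ whenever possible, recording its steps. When it awaits an input with an empty buffer, advance the auxiliary play using the recorded toss outcomes until $\sigma$ requests a round of $\mathsf p$. This must happen, because the auxiliary consumer cannot pass the real one without a new label. Play that round in both games.

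Consider any finite prefix of the real play. Extend the auxiliary play using the recorded outcomes, and arbitrary outcomes where none are recorded. It contains infinitely many consumer steps, so it eventually repeats all those of the real prefix. Since $\sigma$ wins, none is an output to $\mathsf r$. ∎

### B.3 Proof of Theorem 4.1(2)

Fix a listener $\mathsf r$. By Lemma B.1, it suffices to decide whether the scheduler wins some $H_n(\mathsf r)$ from a reachable position.

**Summaries of words.** Let $S$ be the set of states of $\mathsf q$. For a word $v$ and $X\subseteq S$, let $f_v(X)$ be the set of states from which the scheduler, running $\mathsf q$ alone on $v$, can ensure both of the following:

- there is no output to $\mathsf r$ before $v$ is consumed;
- if $v$ is consumed, the state immediately afterwards is in $X$.

The map $f_\epsilon$ is the identity. Splitting and composing strategies gives $f_{vw}=f_v\circ f_w$. For each label $\ell$, the map $f_\ell$ is computed by solving finite safety games. The maps $f_v$ therefore form a computable monoid $F$ with at most $2^{|S|2^{|S|}}$ elements.

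**The block game.** A position $(P,Q,f,g)$ summarises a buffer divided into two blocks. Here $f\in F$ summarises the first block. The component $g\in F\cup\{\square\}$ summarises the second, where $\square$ denotes an empty block and composes as the identity. The scheduler has two moves:

- **Produce.** Play a round of $\mathsf p$ as in $H_n$. If its label is $\ell$, replace $g$ by $g\circ f_\ell$.
- **Consume**, available when $g\ne\square$. The scheduler chooses $X$ with $Q\in f(X)$, and the opponent chooses $Q'\in X$. The new position is $(P,Q',g,\square)$.

The scheduler wins if it consumes infinitely often, or legally chooses $X=\emptyset$. This is a finite Büchi game. Let $N$ be its number of positions.

Its initial positions are $(P,Q,f_u,\square)$, for all $(P,u,Q)$ reachable in some $H_n$. By (†), they can be computed by starting from the reachable positions of $H_1$ with an empty buffer and closing under producer rounds.

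We show that the scheduler wins from an initial position exactly when it wins some $H_n(\mathsf r)$ from a reachable position.

**From the block game to $H_n$.** Büchi games have positional winning strategies. Such a strategy makes at most $N$ consecutive Produce moves. Otherwise a position would repeat, and the opponent could repeat that cycle forever.

Follow the strategy from $(P,u,Q)$, keeping the actual two blocks. Realise a Consume move by running $\mathsf q$ through the first block with a strategy witnessing $Q\in f(X)$. No output to $\mathsf r$ occurs, and the buffer never exceeds $|u|+2N$ labels.

**From $H_n$ to the block game.** Let $\sigma$ win $H_n(\mathsf r)$ from $(P,u,Q)$. The scheduler uses blocks $v_0=u,v_1,v_2,\dots$, with $|v_j|=n$ for $j\ge1$. It alternately produces $v_{j+1}$ and consumes $v_j$, keeping an auxiliary play of $\sigma$. Write $Q_j$ for the consumer's state in the block game before $v_j$ is consumed.

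*Suppose $\mathsf p$ has no decisions.* Maintain that the auxiliary consumer has just consumed $v_0\cdots v_{j-1}$ and is in state $Q_j$, and that the auxiliary producer has produced a prefix of $v_0\cdots v_j$.

Produce $v_{j+1}$, which the opponent alone determines. Consider the continuations of the auxiliary play in which the producer follows the known labels, up to the moment when $v_j$ is consumed. The auxiliary buffer holds at most $n$ labels, so no label beyond $v_{j+1}$ is requested.

These continuations define a strategy for $\mathsf q$ alone on $v_j$ that avoids outputs to $\mathsf r$. Let $X$ be the set of its possible final states. Then $Q_j\in f_{v_j}(X)$, so the scheduler can consume with $X$. Extend the auxiliary play by a continuation ending in the state chosen by the opponent. The invariant is restored.

*Suppose $\mathsf q$ has no tosses.* Maintain that the auxiliary producer has produced exactly $v_0\cdots v_j$, and that $Q_j$ was the auxiliary consumer's state just after $v_0\cdots v_{j-1}$.

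Produce $v_{j+1}$ by advancing the auxiliary play and copying its producer rounds. Its consumer steps involve no choice by the opponent. Producer rounds keep occurring, since an infinite run of $\mathsf q$ without inputs would form a trap.

When $v_{j+1}$ is complete, the auxiliary consumer has consumed $v_j$, because its buffer holds at most $n$ labels. It went from $Q_j$ to some $Q_{j+1}$ without an output to $\mathsf r$. As there are no tosses, $Q_j\in f_{v_j}(\{Q_{j+1}\})$. Consume with this singleton.

In both cases, the scheduler wins the block game. The game has doubly exponential size, and Büchi games are solvable in polynomial time. Solving it for each listener proves the theorem. ∎

### B.4 Proof of Proposition 4.2

We use the following gap theorem [20, 21]. For fixed $0<\varepsilon<\frac12$, no algorithm distinguishes probabilistic finite automata with rational probabilities that accept some word with probability greater than $1-\varepsilon$ from those that accept every word with probability at most $\varepsilon$. By block coding, and rejecting malformed codes, we may take the alphabet to be $\{0,1\}$.

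Let $\mathcal B$ be such an automaton, and write $\mathcal B(w)$ for its probability of accepting $w$. Choose $m$ with $3^{-(m-1)}\le\varepsilon$. The stream has producer $U$ and one listener $\mathsf r$.

The consumer repeatedly decides either to discard one label or to start, announcing the decision to $\mathsf r$. After starting, it rejects unless the next $m$ labels are $\#^m$. It then simulates $\mathcal B$ up to the next $\#$, using tosses for the transitions and announcing the states to $\mathsf r$.

On rejection, it alternates forever between reading a label and serving $\mathsf r$. On acceptance, it only reads. Under a fair scheduler, the path is almost surely live exactly when acceptance does not occur.

Condition on the producer's entire sequence of labels and on the history up to the decision to start. The simulated word is then fixed, and the consumer's later tosses are independent of this information. So every scheduler achieves acceptance with probability at most $\sup_w\mathcal B(w)$.

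Conversely, fix $w$ and $k\ge m+|w|+1$. The scheduler queues the next $m+|w|+1$ labels before each decision, and starts when they spell $\#^mw\#$. This happens almost surely, and the scheduler then continues in round-robin order. Hence

$$1-\sup_v\mathcal B(v)\ \le\ L_k\ \le\ 1-\mathcal B(w).$$

The left inequality holds at every capacity. At capacity 0, at most one unread label is known when the consumer starts. Thus $L_0\ge1-3^{-(m-1)}\ge1-\varepsilon$. The gap theorem now gives the claim for liveness.

For deadlock-freedom, let the consumer terminate on acceptance. At finite capacity, the producer then blocks and the context deadlocks. No deadlock occurs otherwise, so the same estimates hold for $D_k$. ∎

## C Appendix for Section 5

### C.1 Proof of Theorem 5.1

Give each participant an infinite sequence of independent uniform numbers in $[0,1)$. Its $i$-th flip, with bias $\theta$, lands heads when its $i$-th number is below $\theta$. This generates the correct distribution on paths under every scheduler.

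Fix these sequences, collectively called $\omega$. Expressions in [1] evaluate deterministically, so each participant now behaves as a deterministic function of the messages it receives. Its *local history* in a path is the sequence of its steps, including the labels and values exchanged.

Let $\xi_0$ be the path at capacity 0 under round-robin scheduling. It is fair because $M$ is directed. By type safety [1, §4.1], it meets no label mismatch or ill-typed expression. Let $\xi$ be any fair path with the same $\omega$ at capacity $k\ge1$.

*Claim: every local history in $\xi_0$ is a prefix of the corresponding history in $\xi$.*

We argue by induction along $\xi_0$. Suppose the claim holds for its first $t$ steps, and consider a time in $\xi$ by which all the corresponding local steps have occurred.

If step $t+1$ is internal, it is the unique next step of its participant. It has either already occurred in $\xi$, or is enabled and will occur by fairness.

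Otherwise, step $t+1$ passes a message from some $\mathsf p$ to some $\mathsf q$. All earlier messages from $\mathsf p$ to $\mathsf q$ have been received in $\xi$. So $\mathsf p$ has either already sent this message, or has room and will send it by fairness. The next step of $\mathsf q$ after its common prefix is an input from $\mathsf p$ alone, because $M$ is directed. By FIFO order and fairness, it receives the same message. This proves the claim.

If $\xi_0$ is live, each of its local histories is infinite or ends in $\mathbf 0$. None can be extended, so $\xi$ has the same local histories. Every pending communication in $\xi$ is therefore performed, and every message sent is received. Thus $\xi$ is live.

If $\xi$ deadlocks, it is finite, and by the claim so is $\xi_0$. Were all participants terminated in $\xi_0$, they would be terminated in $\xi$ with empty queues. Hence $\xi_0$ deadlocks too.

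Taking probabilities over $\omega$ gives $L_k(M)\ge L_0(M)$ and $D_k(M)\ge D_0(M)$. The theorem follows from (1). ∎

### C.2 Proof of Theorem 5.2

Add three helpers for $\mathsf p$ and two for $\mathsf q$. Each helper forever sends $\mathit{tick}$ to its owner. Obtain $\Delta'_{\mathcal A}$ from $\Delta_{\mathcal A}$ by two changes:

1. Replace each sum $\Sigma_jT_j$ by $\&_j\,\mathsf h_j?\mathit{tick}.T_j$, using the owner's helpers.
2. At the beginning of each trial, let each of $\mathsf p,\mathsf q$ receive one tick from each of its helpers, in a fixed order.

This context has no decisions. Each distribution has two equiprobable branches with distinct labels. Reading the distributions as flips gives a session $M_{\mathcal A}$ with the same transition system at every capacity.

Each branching offers all labels that its senders can send to it, so the context is safe and $\vdash M_{\mathcal A}:\Delta'_{\mathcal A}$. The helpers are leaves, so the channels form an undirected tree.

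Regard each input introduced in change 1 as the decision $d_m$ it replaces. The criterion (∗), the count (2) and the proof of Lemma 3.3 use only the order and outcomes of decisions and tosses, together with the queue from $\mathsf p$ to $\mathsf q$. They hold unchanged.

In Lemma 3.2, the scheduler realises a decision by letting the appropriate helper send a tick that is received immediately. By change 2, every tick communication is performed in every trial, and hence almost surely infinitely often. All other enabled steps persist until taken, as before. The scheduler is therefore still fair.

Finally, a participant waiting for a tick eventually receives one on any fair path. The proof in A.4 thus still shows that almost surely every trial is completed. By change 2, every helper is then served infinitely often, and all its messages are received. Liveness is again equivalent to having infinitely many caught trials, and the rest of A.4 applies. Both $M_{\mathcal A}$ and $\Delta'_{\mathcal A}$ therefore have the liveness probabilities given in Theorem 3.4. ∎
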